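# The Price of Control: Certified Bayesian Optimization with Cost-varying Variable Subsets as Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Bayesian optimization with cost-varying variable subsets* (BOCVS), a learner pays to set some variables of each query, and the environment draws the rest. We determine, objective by objective, what it costs to find and certify an $\varepsilon$-optimal query with confidence $1-\delta$. We assume Gaussian noise and independent variables with known, continuous, positive densities.

For every Matérn kernel, every family of control sets, all prices, and every objective of at most half the permitted RKHS norm, the least expected cost is given by an explicit multi-marginal optimal transport problem. The formula is tight up to constants when $\delta\le\varepsilon$ and up to a logarithm otherwise. One algorithm, with no exploration schedule, attains it.

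When the full control set is available, we prove two further results. First, transport values give the exact leading constants of the cost and of the cost-varying regret until certification, for Matérn and squared exponential kernels, in the limit of high confidence and then large norm bound. Second, at fixed confidence, a single algorithm can have near-optimal regret on every objective, for all monotone prices, if and only if the control sets are nested. This dichotomy concerns Matérn kernels and the above objectives under a regularity condition that is automatic for smoothness $\nu<1$.

## 1 Introduction

Control over an experiment is often sold one variable at a time. A grower can buy soil with a prescribed pH and leave its nutrients to chance, or pay more to prescribe those too. Tay et al. [18] formalized this as BOCVS and gave a no-regret algorithm, UCB-CVS. Their guiding idea is that cheap, partly random queries should rule out poor regions, so that expensive queries are spent on good ones.

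Their analysis leaves open how much can be saved in this way, which control set should be used where and when, and whether more diffuse randomness helps. UCB-CVS delegates the choice of control set to a schedule supplied by the user. The answers must depend on the objective, since some objectives have no poor regions to rule out.

We show that the answers are governed by optimal transport. To certify a solution, the learner must exclude a hidden spike at every location. Each location therefore *demands* a certain density of observations. A control set *supplies* observations along whole fibres, on which the controlled variables are fixed. The cheapest way to meet the demand is a Kantorovich dual problem, with one marginal for each control set. Our contributions are as follows; Sec. 3 gives the standing assumptions.

- **The optimal cost** (Theorem 4.1). For Matérn kernels, arbitrary control sets and arbitrary prices, we prove matching bounds for each objective of at most half the permitted norm. They are tight up to constants when $\delta\le\varepsilon$. Our algorithm competes with every valid learner, including those designed for the objective at hand.
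- **The exact constant** (Theorem 4.2). With the full control set available, we find the leading constants of cost and regret as $\delta\to0$ and then the norm bound grows, for Matérn and squared exponential (SE) kernels. The Kantorovich potentials are the optimal query densities. In this limit we also identify the best distribution for a cheap control set, and show that more variance can either help or hurt (Sec. 5).
- **A dichotomy for regret** (Theorem 4.3). Take a Matérn kernel, the full control set, monotone prices, regular objectives and fixed confidence. Nested control sets admit an algorithm within polylogarithmic factors of the optimum on every such objective. Any two incomparable control sets force every learner to lose a power of $1/\varepsilon$, for suitable prices.

## 2 Related Work

Hayashi et al. [8] introduced partially specified queries without prices. Tay et al. [18] added prices and bounded the regret by information gains. Hoang et al. [9] treated unknown prices. The guarantees of [9, 18] are upper bounds. We know of no earlier characterization of the optimal cost of a BOCVS instance.

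With full control only, instance-dependent bounds are known for Hölder classes [19] and Matérn kernels [16]. The closest results concern certified Lipschitz optimization. Bachoc et al. [1] characterized the noiseless problem by an integral of a power of the gap, and de Montbrun and Gerchinovitz [5] treated noise and multiple fidelities. Zhao [22] recently proved the noisy lower bound and found an exact constant. With only the full control set, our transport value reduces to an integral of the same kind. Our contribution is the theory for partial control. In multi-fidelity problems [5, 14], cheap observations are biased but can be placed anywhere, so the fibre geometry does not arise.

Covering programs also govern bandits with feedback graphs [4]. Marinov et al. [12] use a weighted cover in each phase, as we do. They show that some graphs admit no finite-time instance-optimal algorithm, and that others do. Theorem 4.3 is in that spirit, but needs different arguments: in BOCVS the reward of a cheap query is the average of the values it may reveal.

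We use several standard tools. These are spike perturbations [15], change of measure [10], high-confidence allocation problems [7], transport duality [11], optimal recovery kernels [6], Christoffel functions [13], and split likelihood ratio tests [20].

## 3 BOCVS and Certificates

Let $\mathcal X=[0,1]^d$. The learner has distinct control sets $I_1,\dots,I_m\subseteq[d]$, not all empty, with prices $c_i>0$ and sizes $d_i$. Write $x^i\in\mathcal X^i$ for the variables in $I_i$, and $x^{-i}$ for the others. In each iteration the learner chooses $i$ and $x^i$, and pays $c_i$. The environment draws $x^{-i}\sim P^{-i}$. The learner observes the whole query $x=[x^i,x^{-i}]$ and $y=f(x)+\xi$, with independent $\xi\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$.

Here $P$ is a known product distribution with a continuous, strictly positive density $p$ on $\mathcal X$, and $P^i,P^{-i}$ are its marginals. This includes the truncated normals used in [18]. The objective $f$ lies in the ball $\mathcal F_B$ of known radius $B$ in the RKHS of a kernel $k$ with $k(x,x)=1$. Except where stated, $k$ is a Matérn kernel of any smoothness $\nu>0$. Define
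$$g_i(x^i)=\mathbb E f([x^i,X^{-i}]),\qquad g^*=\max_{i,x^i}g_i(x^i),\qquad \Delta_i=g^*-g_i .$$
If the full control set $[d]$ is available, we give it index $m$ and write $\Delta=\Delta_m=\max f-f$.

A learner is **certifying** if, for every $f\in\mathcal F_B$, it stops almost surely and returns $(\hat\imath,\hat x,v)$ such that, with probability at least $1-\delta$,
$$v\le g_{\hat\imath}(\hat x)\le g^*\le v+\varepsilon .$$
Reporting $v$ is a mild requirement. A learner that only finds an $\varepsilon/2$-optimal query can obtain $v$ by repeating that query $O(\varepsilon^{-2}\log(1/\delta))$ times.

The **cost** and the **regret** of a learner are the following sums over its iterations:
$$S=\sum_\tau c_{i_\tau},\qquad R=\sum_\tau c_{i_\tau}\big(\Delta_{i_\tau}(x_\tau^{i_\tau})+\varepsilon\big).$$
Thus $R$ is the cost-varying regret of [18] plus $\varepsilon S$. The extra term prevents free queries at a maximizer that the learner happens to know. A learner that repeats a correct output until a budget $C$ runs out has cost-varying regret at most $R+\varepsilon C$.

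Let $S^*(f)$ and $R^*(f)$ be the infima of $\mathbb E_fS$ and $\mathbb E_fR$ over all certifying learners. These learners may be designed for $f$.

We write $\lambda=\log(1/(\varepsilon\delta))$, $c_{\min}=\min_ic_i$, $|Z|$ for volume, and $\|\cdot\|$ for the maximum norm on vectors. Constants in $\lesssim$ and $\asymp$ depend only on $d,k,P,B,\sigma$, and on $L$ when $L$-regularity is assumed below. They do not depend on $f$, the control sets, the prices, $\varepsilon$ or $\delta$.

## 4 The Price of Control

Take a demand $D\ge0$ on $\mathcal X$ and continuous unit prices $a_i>0$ on $\mathcal X^i$. Define the **transport value**
$$
\begin{aligned}
\mathsf T_a(D)&=\inf\Big\{\sum_i\int a_iu_i\,dP^i:\ u_i\ge0,\ \ \sum_iu_i(x^i)\ge D(x)\text{ for all }x\Big\}\\
&=\sup\Big\{\int D\,d\pi:\ \pi\ge0,\ \ \pi^i\le a_iP^i\text{ for all }i\Big\},
\end{aligned}\tag{1}
$$
where $\pi^i$ is the marginal of the measure $\pi$ on $\mathcal X^i$. Lemma A.4 proves the equality for the demands we use.

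The first line is the learner's problem. Querying control set $i$ with density $u_i$ relative to $P^i$ adds $u_i(x^i)$ to the density of observations at $x$. The second line is a multi-marginal partial transport problem. It describes an adversary who spreads possible spike locations so that no query sees more of them than its price pays for.

Let $\mathcal M$ index the control sets that are maximal under inclusion. One of them attains $g^*$. For $i\in\mathcal M$, put
$$\nu_i=\nu+\frac{d-d_i}2,\qquad q_i=2+\frac{d_i}{\nu_i},\qquad G_i(x^i)=\varepsilon+\min_{z\in\mathcal X^i}\big\{\Delta_i(z)+\|x^i-z\|^{\nu_i}\big\}.$$
The **demand of $f$** is
$$D_f(x)=\max_{i\in\mathcal M}G_i(x^i)^{-q_i}.$$
Here $\nu_i$ is the Hölder smoothness of $g_i$. A spike of height $t$ in $g_i$ has width $t^{1/\nu_i}$ and takes $t^{-2}$ observations to exclude, which explains $q_i$. For Matérn kernels we write $q=2+d/\nu$, so that $q_i\le q$.

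### 4.1 COVER-CVS

Our algorithm works in phases $n=1,2,\dots$ with accuracies $t_n=2^{1-n}B$. For $i\in\mathcal M$, the *cells* of phase $n$ are the dyadic cubes in $\mathcal X^i$ of side $h_{i,n}$. This is the largest dyadic side for which the error bound of Lemma A.1(a) is at most $t_n/2$. Hence $h_{i,n}^{\nu_i}\asymp t_n$.

A *cylinder* $(j,Z)$ consists of a control set $j$ and a dyadic cube $Z$ of side $h_{i,n}$ in the variables $I_i\cap I_j$. If this intersection is empty, then $|Z|=1$. The cylinder *covers* the cells that project onto $Z$. Its weight depends on the mode.

- In **cost mode**, the weight is $c_j|Z|$.
- In **regret mode**, used only when $[d]$ is available, the weight is $c_j\int_{\{x^j\in Z\}}U_n\,dP$. Here $U_n(x)=t_{n'}$, where $n'\le n$ is the last phase in which $x$ lay in an active cell.

**Algorithm 1** COVER-CVS

1. Activate all cells of phase 1. For $n=1,2,\dots$, repeat Steps 2–6.
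2. For each $i\in\mathcal M$, cover the active cells by cylinders whose total weight is at most $m$ times the minimum.
3. For each chosen $(j,Z)$, make $\lceil C\lambda t_n^{-2}|Z|h_{i,n}^{-d_i}\rceil$ queries with control set $j$, where $C$ is a large constant. Draw the variables in $I_i\cap I_j$ uniformly from $Z$, and those in $I_j\setminus I_i$ from $P$.
4. On each active cell, form a polynomial estimate $\hat g$ of $g_i$ (Appendix A.1). Let $(\hat\imath,\hat x)$ maximize $\hat g$ over all active cells, with value $\hat g^*$.
5. If $2t_n\le\varepsilon$, return $(\hat\imath,\hat x,\hat g^*-t_n)$.
6. Within the active cells, activate those cells of phase $n+1$ on which $\hat g$ reaches $\hat g^*-3t_n$.

Each cell lies in exactly $m$ cylinders. Step 2 can therefore use the linear-time covering algorithm of [2].

**Theorem 4.1.** *There is a constant $\varepsilon_0>0$ such that the following hold for all control sets, all prices, all $\varepsilon\le\varepsilon_0$ and all $\delta\le1/10$.*

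*(a) COVER-CVS is certifying. In cost mode, for every $f\in\mathcal F_B$,*
$$\mathbb E_fS\lesssim\log\frac1{\varepsilon\delta}\cdot\mathsf T_c(D_f).$$

*(b) For every $f\in\mathcal F_{B/2}$,*
$$S^*(f)\gtrsim\log\frac1\delta\cdot\mathsf T_c(D_f).$$

For $\delta\le\varepsilon$, COVER-CVS is thus within a constant factor of the best learner for each $f\in\mathcal F_{B/2}$. The upper bound rounds the level sets of the potentials $u_i$ to covers. The lower bound builds feasible potentials from the queries of an arbitrary learner. Neither step loses a factor for the number of scales. The proofs of all three theorems are in Appendix A.

Constant factors matter when prices are comparable. The next result identifies them in the regime where many separate locations must be ruled out. Define $q$, $\omega$ and $N(B)$ by the following table, where $A_k$ is the explicit constant in (7).

| Kernel | $q$ | $\omega(x)$ | $N(B)$ |
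|---|---|---|---|
| Matérn | $2+d/\nu$ | $1$ | $A_kB^{d/\nu}$ |
| SE | $2$ | $\prod_\ell\big(\pi\sqrt{x_\ell(1-x_\ell)}\big)^{-1}$ | $\frac1{d!}\big(\frac{2\log B}{\log\log B}\big)^d$ |

**Theorem 4.2.** *Let $k$ be Matérn or SE, and let $[d]$ be available. Fix $f$ in the RKHS, $\varepsilon>0$ and the prices, and put*
$$D=\frac{\omega}{p\,(\Delta+\varepsilon)^{q}}.$$
*Let either $V^*=S^*(f)$ and $a_i=c_i$, or $V^*=R^*(f)$ and $a_i=c_i(\Delta_i+\varepsilon)$. Then*
$$\lim_{B\to\infty}\ \lim_{\delta\to0}\ \frac{V^*}{2\sigma^2N(B)\log(1/\delta)}=\mathsf T_a(D),$$
*where the inner limit may be read as either $\liminf$ or $\limsup$. Learners that do not know $f$ come arbitrarily close to this limit.*

Regret differs from cost in one important respect: the unit prices $c_i(\Delta_i+\varepsilon)$ are unknown. As $\delta\to0$, learning them is negligible. At fixed confidence it need not be.

Call prices *monotone* if $I_i\subseteq I_j$ implies $c_i\le c_j$. Call $f$ *$L$-regular*, for $L\ge1$, if
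$$\Delta(x)\le L\big(\Delta(x')+\|x-x'\|^\nu\big)\qquad\text{for all }x,x'\in\mathcal X .$$
This is a form of the weak Lipschitz condition of [3]. For $\nu<1$, it holds on all of $\mathcal F_B$ with one constant $L$, by Sobolev embedding. For $\nu\le2$, it holds with some $L$ for each $C^2$ objective whose maximizers are interior, because then $\|\nabla\Delta\|^2=O(\Delta)$.

**Theorem 4.3.** *Let $[d]$ be available and $\delta\le1/10$.*

*(a) Suppose the control sets are nested, the prices are monotone and $\varepsilon\le\varepsilon_0$. Then COVER-CVS in regret mode satisfies, for every $L$-regular $f\in\mathcal F_{B/2}$,*
$$\mathbb E_fR\lesssim\frac{\log(1/\varepsilon)\log(1/(\varepsilon\delta))}{\log(1/\delta)}\,R^*(f).$$

*(b) Suppose the control sets are not nested. There are constants $L,\alpha>0$ such that, for every sufficiently small $\varepsilon$, some monotone prices have the following property. Every certifying learner satisfies, for some $L$-regular $f\in\mathcal F_{B/2}$,*
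$$\mathbb E_fR\gtrsim\frac{\varepsilon^{-\alpha}}{\log(1/(\varepsilon\delta))}\,R^*(f).$$

Part (b) applies in particular to UCB-CVS with any schedule and any valid stopping rule. In its proof, a thin strip can be searched by rows or by columns. Columns have low regret if the strip hides no spike, and high regret if it does. Rows have intermediate regret in both cases. The learner must choose how to search before it knows what it will find.

### 4.2 Practical Considerations

With two control sets, (1) has a closed form. Let $I_1$ have price $c<1$, and let $[d]$ have price $1$. Given $u_1=u$, the best choice for full control is $u_2=(D-u)_+$. So
$$\mathsf T_c(D)=\min_{u\ge0}\ \mathbb E\big[c\,u(X^1)+(D(X)-u(X^1))_+\big].\tag{2}$$
The minimizer $u(x^1)$ is a $(1-c)$-quantile of $D([x^1,X^{-1}])$.

This gives a rule that is exactly optimal in the limit of Theorem 4.2. *Keep using a cheap query as long as the probability that it lands where the demand is still unmet exceeds the price ratio. Finish with full control.* For regret, the integrand of (2) is multiplied by $\Delta+\varepsilon$, and the same rule applies with probabilities reweighted by $\Delta+\varepsilon$.

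## 5 Examples and Discussion

In this section $[d]$ is available, and we write $G=G_m$. Constants may also depend on the example.

**(1) For a single peak, one control set is enough.** Suppose $\Delta(x)\asymp\sum_\ell|x_\ell-x^*_\ell|^{b_\ell}$, and put $\beta_\ell=\max(b_\ell,\nu)$. Then
$$\mathsf T_c(D_f)\asymp\varepsilon^{-q}\min_i\ c_i\prod_{\ell\in I_i}\varepsilon^{1/\beta_\ell}.$$
To see this, note that $G\asymp\varepsilon+\sum_\ell|x_\ell-x_\ell^*|^{\beta_\ell}$. For the upper bound, use the single potential $u_i=C(\varepsilon+\sum_{\ell\in I_i}|x_\ell-x^*_\ell|^{\beta_\ell})^{-q}$, and note that $\sum_\ell1/\beta_\ell<q$. For the lower bound, let $\pi$ be uniform on a box at $x^*$ with sides $\varepsilon^{1/\beta_\ell}$, with the largest feasible mass.

Controlling variable $\ell$ is therefore worth a price factor of $\varepsilon^{-1/\beta_\ell}$. If the $\beta_\ell$ are equal, only control sets on the lower convex hull of the points $(d_i,\log c_i)$ are needed.

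**(2) Control sets can be complements.** Let $d=2$, $\nu\le2$, and let $f$ be a small multiple of $-(x_1x_2)^2$. Then $G\asymp\varepsilon+(x_1x_2)^2$. Give $\{1\}$ and $\{2\}$ price $\sqrt\varepsilon$, and give $\{1,2\}$ price $1$.

With full control alone, the transport value is of order $\varepsilon^{1/2-q}\log(1/\varepsilon)$. Adding $\{1\}$ saves at most the logarithm: take $\pi$ to be a small multiple of Lebesgue measure on $[0,1]\times[0,\sqrt\varepsilon]$. The same holds for $\{2\}$ by symmetry. Adding both reduces the value to $O(\varepsilon^{3/4-q})$: take $u_\ell=C(\varepsilon+x_\ell^4)^{-q}$. So control sets cannot be valued one at a time.

**(3) Variance does not determine the value of randomness.** Consider (2) with the demand of Theorem 4.2. We have $cu+(D-u)_+\ge cD$, with equality only if $u=D$. Hence
$$\mathsf T_c(D)\ge c\int\omega\,(\Delta+\varepsilon)^{-q}\,dx ,$$
and the right side does not involve $P$. Equality holds exactly when the density $p^{-1}$ of the uncontrolled variables is proportional to $\omega(\Delta+\varepsilon)^{-q}$ on almost every fibre. The same condition is optimal for regret.

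For a Matérn kernel, every smooth positive product density $p^{-1}$ is therefore the unique best one for some objective, namely $f=-\varepsilon\,(p^{-1}/\max p^{-1})^{-1/q}$. Apply this to truncated normals with different variances. In the limit of Theorem 4.2, raising the variance can strictly raise or strictly lower both cost and regret. This agrees with the mixed effects observed in [18].

## 6 Conclusion

Under the stated assumptions, the cost of certified BOCVS is a transport value, and one algorithm attains it on every objective. For regret at fixed confidence, the corresponding guarantee holds for all monotone prices exactly when the control sets are nested. The optimal competitive ratio for other families remains open.

## References

[1] F. Bachoc, T. Cesari, and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. In *Proc. NeurIPS*, 2021.

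[2] R. Bar-Yehuda and S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *J. Algorithms*, 1981.

[3] S. Bubeck, R. Munos, G. Stoltz, and C. Szepesvári. X-armed bandits. *JMLR*, 2011.

[4] S. Buccapatnam, A. Eryilmaz, and N. B. Shroff. Stochastic bandits with side observations on networks. In *Proc. SIGMETRICS*, 2014.

[5] É. de Montbrun and S. Gerchinovitz. Certified multi-fidelity zeroth-order optimization. arXiv:2308.00978, 2023.

[6] D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.

[7] A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. In *Proc. COLT*, 2016.

[8] S. Hayashi, J. Honda, and H. Kashima. Bayesian optimization with partially specified queries. *Machine Learning*, 2022.

[9] V. V. Hoang, Q. A. H. Nguyen, and H. T. Tran. Bayesian optimization for unknown cost-varying variable subsets with no-regret costs. arXiv:2412.15863, 2024.

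[10] E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

[11] H. G. Kellerer. Duality theorems for marginal problems. *Z. Wahrsch. Verw. Gebiete*, 1984.

[12] T. V. Marinov, M. Mohri, and J. Zimmert. Stochastic online learning with feedback graphs: Finite-time and asymptotic optimality. In *Proc. NeurIPS*, 2022.

[13] A. Máté, P. Nevai, and V. Totik. Szegő's extremum problem on the unit circle. *Ann. Math.*, 1991.

[14] R. Poiani, R. Degenne, E. Kaufmann, A. M. Metelli, and M. Restelli. Optimal multi-fidelity best-arm identification. In *Proc. NeurIPS*, 2024.

[15] J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. In *Proc. COLT*, 2017.

[16] S. Shekhar and T. Javidi. Instance-dependent regret analysis of kernelized bandits. In *Proc. ICML*, 2022.

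[17] I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory*, 2006.

[18] S. S. Tay, C. S. Foo, D. Urano, R. Leong, and B. K. H. Low. Bayesian optimization with cost-varying variable subsets. In *Proc. NeurIPS*, 2023.

[19] Y. Wang, S. Balakrishnan, and A. Singh. Optimization of smooth functions with noisy observations: Local minimax rates. arXiv:1803.08586, 2018.

[20] L. Wasserman, A. Ramdas, and S. Balakrishnan. Universal inference. *PNAS*, 2020.

[21] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

[22] R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.

## A Proofs

Write $x^{ij}$ for the variables in $I_i\cap I_j$, and $d_{ij}$ for their number. Balls $\mathbb B(x,r)$ are in the maximum norm. For a learner run on $f$, let $w_j(A)$ be the expected number of queries with control set $j$ and $x^j\in A$. In lower bounds we may assume that these measures are finite. The auxiliary lemmas are in Appendix A.4.

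### A.1 Proof of Theorem 4.1

**The estimates.** Let $Q\subseteq\mathcal X^i$ be an active cell, and fix a chosen cylinder $(j,Z)$ that covers it. In the queries of this cylinder, $x^i$ has a known density $\varrho$, with $\varrho\asymp1/|Z|$ on $Q$. The remaining variables are independent of $x^i$ and have law $P^{-i}$. Hence $\mathbb E[y\mid x^i]=g_i(x^i)$.

Let $(e_\alpha)$ be a basis of the polynomials in Lemma A.1, orthonormal for the uniform distribution on $Q$. These functions are bounded on $Q$ by a constant. Define $\hat g$ as the polynomial whose $\alpha$-th coefficient is the sample mean of
$$\frac{y\,e_\alpha(x^i)\,\mathbf 1_Q(x^i)}{|Q|\,\varrho(x^i)}.$$
Then $\mathbb E\hat g=\Pi_Qg_i$. Each summand is nonzero with probability $O(|Q|/|Z|)$ and has size $O(|y||Z|/|Q|)$. Moreover, $y$ is conditionally sub-Gaussian with bounded mean.

The sample size is at least $C\lambda t_n^{-2}|Z|/|Q|$. By Bernstein's inequality, $\sup_Q|\hat g-\Pi_Qg_i|\le t_n/2$ except with probability $(\varepsilon\delta)^{C'}$, where $C'$ grows with $C$. Every phase has $t_n>\varepsilon/4$, so there are polynomially many cells in $1/\varepsilon$. Thus, with probability at least $1-\delta\varepsilon^{q+1}$, all estimates satisfy $|\hat g-g_i|\le t_n$. Call this the *good event*. The bound holds however the covers are chosen from past data.

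On the good event, a maximizer remains active by induction, and $|\hat g^*-g^*|\le t_n$. So the output is correct. Step 6 also gives two facts.

- **(F1)** Each cell active in phase $n$ contains a point of gap at most $10t_n$.
- **(F2)** Each point discarded at the end of phase $n$ has gap greater than $t_n$.

**Upper bound.** Let $(u_j)$ be feasible for $D_f$ in (1), and fix $i\in\mathcal M$. Let $\bar u_j(x^{ij})$ be the $P$-average of $u_j$ over the variables in $I_j\setminus I_i$. Averaging the constraint over $x^{-i}$ gives
$$\sum_j\bar u_j(x^{ij})\ge G_i(x^i)^{-q_i}.$$
By (F1), $G_i\lesssim t_n$ on every active cell. So the sum is at least $\kappa t_n^{-q_i}$ there, for a constant $\kappa>0$.

Put $E_{j,n}=\{\bar u_j\ge\kappa t_n^{-q_i}/m\}$. The preimages of these $m$ sets cover each active cell $Q$. Hence, for some $j$, the set $E_{j,n}$ fills at least a fraction $1/m$ of the projection of $Q$. The cylinders $(j,Z)$ with $|Z\cap E_{j,n}|\ge|Z|/m$ therefore form a cover, of weight at most $m\sum_jc_j|E_{j,n}|$.

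Step 3 costs $O(\lambda t_n^{-q_i})$ times the weight of the chosen cover. Since $t_n^{-q_i}$ grows geometrically,
$$\sum_nt_n^{-q_i}|E_{j,n}|\lesssim\int\bar u_j\,dx^{ij}\lesssim\int u_j\,dP^j .$$
Summing over $i$ and $j$ gives $S\lesssim\lambda\mathsf T_c(D_f)$ on the good event.

The cheapest control set always provides a cover of weight $c_{\min}$, so $S\lesssim\lambda c_{\min}\varepsilon^{-q}$ in every case. Taking $\pi=c_{\min}P$ shows that $\mathsf T_c(D_f)\gtrsim c_{\min}$. The bad event is therefore negligible, which proves (a).

**Lower bound.** Fix a certifying learner and $f\in\mathcal F_{B/2}$. We claim that, for $i\in\mathcal M$ and $x\in\mathcal X^i$ with $G_i(x)\le\gamma\le\varepsilon_0$, some $j$ satisfies
$$w_j\big\{y:\|y^{ij}-x^{ij}\|\le C_0\gamma^{1/\nu_i}\big\}\gtrsim\log(1/\delta)\,\gamma^{-2-(d_i-d_{ij})/\nu_i}.\tag{3}$$

Let $z$ attain the minimum in $G_i(x)$. Then $\Delta_i(z)+\varepsilon\le\gamma$ and $\|z-x\|\le\gamma^{1/\nu_i}$. Fix $\psi\in C_c^\infty((-1,1)^{d_i})$ with $0\le\psi\le1=\psi(0)$. Add to $f$ the function $2\gamma\psi((x^i-z)/h)$ of the variables in $I_i$, where $h=C_1\gamma^{1/\nu_i}$.

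By Lemma A.1(b), this perturbation has norm at most $B/2$ if $C_1$ is large and $\varepsilon_0$ is small. It raises the optimum by more than $\varepsilon$. A query $(j,y)$ meets its support only if $\|y^{ij}-z^{ij}\|\le h$, and then with probability $O(h^{d_i-d_{ij}})$. Lemma A.2 now gives (3), with $C_0=C_1+1$.

Applying (3) at a maximizer with $\gamma=\varepsilon$ gives
$$S^*(f)\gtrsim c_{\min}\varepsilon^{-2}\log(1/\delta),\qquad R^*(f)\ge\varepsilon S^*(f)\gtrsim c_{\min}\log(1/\delta).\tag{4}$$

For each pair $(i,j)$, project $w_j$ onto the variables $I_i\cap I_j$, and multiply it by a large constant divided by $\log(1/\delta)$. Apply Lemma A.3 to this measure, with $b=2\nu_i+d_i-d_{ij}$. We obtain $u_{ij}(x^{ij})$ with
$$\int u_{ij}\lesssim w_j(\mathcal X^j)/\log(1/\delta).$$
By (3) with $\gamma=G_i(x^i)$, we have $\sum_ju_{ij}(x^{ij})\gtrsim G_i(x^i)^{-q_i}$ wherever $G_i\le\varepsilon_0$. Elsewhere $G_i^{-q_i}\lesssim1$.

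So the potentials $u_j=C\sum_iu_{ij}$ become feasible for $D_f$ after we add a constant to the potential of the cheapest control set. By (4), their value is $O(\mathbb E_fS/\log(1/\delta))$. This proves (b). ∎

### A.2 Proof of Theorem 4.2

In this proof $B$ varies, and no constant depends on it unless we say so. Write $V$ for $S$ or $R$, so that $\mathbb E_fV=\sum_j\int a_j\,dw_j$. Note that $N(B\pm\|f\|_k)/N(B)\to1$.

**Lower bound.** Fix $\eta>0$ and a nearly optimal $\pi$ in (1). It has a bounded density, since $\pi\le a_mP$. Restrict this density to a compact subset of the open cube and mollify it. Because each $a_jp^j$ is continuous, we obtain a continuous $\theta\ge0$, compactly supported in the open cube, with
$$\mathbb E\,\theta([x^j,X^{-j}])\le a_j(x^j)+\eta\ \text{ for all }j,x^j,\qquad\int D\theta\,dP\ge\mathsf T_a(D)-\eta .$$

Put $t=\Delta+\varepsilon+\eta$. Take the spikes $\varphi_z$ of Lemma A.5(a), with norm bound $B-\|f\|_k$. Then $f+\varphi_z\in\mathcal F_B$, and its maximum exceeds $\max f+\varepsilon$. With $W=\sum_jw_j\otimes P^{-j}$, Lemma A.2 gives
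$$\int\varphi_z^2\,dW\ge2\sigma^2\,\mathrm{kl}(1-\delta,\delta).$$
Multiply by $N(B)\theta(z)\omega(z)t(z)^{-q}$ and integrate over $z$. For large $B$,
$$2\sigma^2N(B)\,\mathrm{kl}(1-\delta,\delta)\int\theta\omega t^{-q}\,dz\le\int(\theta+2\eta)\,dW\le\sum_j\int(a_j+3\eta)\,dw_j .$$
The right side is at most $(1+3\eta/\min_j\min a_j)\,\mathbb E_fV$. Let $\delta\to0$, then $B\to\infty$, then $\eta\to0$.

**Upper bound.** Fix a small $\eta<\min(\varepsilon,1)/20$ and a dense sequence in $C(\mathcal X)$. Consider the following learner.

1. Make $\lceil\sqrt{\log(1/\delta)}\rceil$ uniformly random full queries. Let $\hat f$ be a least squares fit in $\mathcal F_B$. Let $\tilde f$ be the first member of the sequence within $\eta$ of $\hat f$. Compute $\tilde\Delta$ and $\tilde a$ from $\tilde f$, and put $\tilde t=\tilde\Delta+\varepsilon-10\eta$.
2. Query a maximizer $\hat x$ of $\tilde f$ a total of $\lceil2\sigma^2\eta^{-2}\log(3/\delta)\rceil$ times. Let $v$ be the sample mean minus $\eta$.
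3. Choose a compact subset $K$ of the open cube and a continuous weight $w\ge(1-\eta)^{-2}\tilde t^{-q}$, such that
$$w\ge2\tilde t^{-q}/\kappa\ \text{ off }K,\qquad\int\big(w-(1-\eta)^{-2}\tilde t^{-q}\big)\omega\,dx\le\eta .$$
Here $\kappa$ is the constant of Lemma A.5(b). Choose potentials $(u_j)$ within $\eta$ of optimal for $\mathsf T_{\tilde a}(w\omega/p)$. These choices depend only on $\tilde f$ and $\eta$.
4. For each $j$, make $\lceil2\sigma^2N(B)\log(3/\delta)\int u_j\,dP^j\rceil$ queries, drawn independently from the normalization of $u_jP^j$. From these queries compute
$$\Lambda(g)=\frac1{2\sigma^2}\sum\big[(y-g(x))^2-(y-\hat f(x))^2\big].$$
5. Return $(m,\hat x,v)$ if every $g\in\mathcal F_B$ with $\Lambda(g)\le\log(3/\delta)$ has $\max g\le v+\varepsilon$. Otherwise, certify with confidence $1-\delta/3$ by repeated full queries on a fine grid. This is possible because $\mathcal F_B$ is equicontinuous.

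We have $\mathbb P(v>f(\hat x))\le\delta/3$. Also $\mathbb Ee^{\Lambda(f)}=1$, so $\mathbb P(\Lambda(f)>\log(3/\delta))\le\delta/3$. The learner is therefore certifying. For fixed $B$, it always makes $O(\log(1/\delta))$ queries, so events of vanishing probability do not affect the limit in $\delta$.

Let $\delta\to0$. The ball $\mathcal F_B$ is compact in $C(\mathcal X)$, so the uniform law of large numbers gives $\hat f\to f$ uniformly, in probability. With probability tending to one, the following hold:

- $\tilde f$ is within $2\eta$ of $f$;
- $\tilde f$ belongs to a finite list that does not depend on $B$;
- $v\ge\max f-6\eta$.

The uniform law of large numbers also gives, uniformly over $g\in\mathcal F_B$,
$$\frac{\Lambda(g)}{\log(3/\delta)}\ge N(B)\int(g-f)^2w\omega\,dx-o_{\mathbb P}(1).$$
Suppose $g(z)>v+\varepsilon$ at some point $z$. Then $(g-f)(z)\ge\Delta(z)+\varepsilon-6\eta\ge\tilde t(z)$. Apply Lemma A.5(b) to $g-f$, with norm bound $B+\|f\|_k$. For large $B$, the main term on the right is at least $1+\eta/2$. So the grid in Step 5 is used with vanishing probability.

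Step 1 contributes $o(\log(1/\delta))$ to $\mathbb E_fV$. Step 2 contributes $\log(1/\delta)$ times a constant independent of $B$. Step 4 contributes at most
$$2\sigma^2N(B)\log(1/\delta)\,\big(\mathsf T_a(D)+o(1)\big),$$
where $o(1)$ vanishes as $\delta\to0$ and then $\eta\to0$, uniformly in $B$. Here we used that $\tilde a/a\to1$ uniformly, and that $\mathsf T_a$ is Lipschitz in $L^1(P)$ (Lemma A.4). Divide by $N(B)$, and let $B\to\infty$ and then $\eta\to0$. ∎

### A.3 Proof of Theorem 4.3

Here $\mathcal M=\{m\}$ and $\Delta_j(x^j)=\mathbb E\Delta([x^j,X^{-j}])$. Averaging the regularity condition gives
$$\Delta_j(y)\le L\big(\Delta_j(y')+\|y-y'\|^\nu\big).$$
The expected regret of playing a cylinder $(j,Z)$ in phase $n$ is of order
$$\lambda t_n^{-q}\,c_j\int_{\{x^j\in Z\}}(\Delta+\varepsilon)\,dP.\tag{5}$$

**Part (a).** Order the sets so that $I_1\subset\dots\subset I_m$. Then $c_1\le\dots\le c_m$. Fix any certifying learner. Divide its measures $w_j$ by $\log(1/\delta)$, and define
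$$\rho=\sum_jc_j(\Delta+\varepsilon)\,(w_j\otimes P^{-j}),\qquad\mu_j(t)=t^{-2-(d-d_j)/\nu}.$$
Thus $\rho(\mathcal X)=\mathbb E_fR/\log(1/\delta)$. By (3), if $\Delta(x)+\varepsilon\le\gamma\le\varepsilon_0$, then some $j$ has
$$w_j\big(\mathbb B(x^j,C_0\gamma^{1/\nu})\big)\gtrsim\mu_j(\gamma).\tag{6}$$

*Claim.* There are constants $t_0,C>0$ with the following property. If $\varepsilon/4\le t\le t_0$ and $\Delta(z)\le10t$, then some $j$ satisfies
$$\rho\{x:\|x^j-z^j\|\le Ct^{1/\nu}\}\gtrsim c_j\big(\Delta_j(z^j)+t\big)\mu_j(t).$$

To prove it, put $h=t^{1/\nu}$. Call $j$ *heavy*, with constants $A\ge1$ and $\kappa>0$, if $w_j(\mathbb B(z^j,Ah))\ge\kappa\mu_j(t)$. By (6) with $\gamma=14t$, some $j$ is heavy.

We show that if $j$ is heavy, then either the claim holds for $j$, or a smaller index is heavy with new constants depending only on the old ones. The second alternative can occur at most $m-1$ times. We take $t_0$ small enough that all resulting uses of (6) have $\gamma\le\varepsilon_0$. Put $K=2LA^\nu$.

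*Case 1: $\Delta_j(z^j)\ge Kt$.* Regularity gives $\Delta_j\ge\Delta_j(z^j)/(2L)$ on $\mathbb B(z^j,Ah)$. The claim follows from heaviness.

*Case 2: $\Delta_j(z^j)<Kt$.* By Markov's inequality, at least half of the fibre $\{x:x^j=z^j\}$, measured by $P^{-j}$, has $\Delta\le2Kt$. This part contains $\gtrsim h^{-(d-d_j)}$ points that are $h$-separated.

From each of these points, descend as follows. At the current point $x$, put $\gamma=\Delta(x)+\varepsilon$. If some point of $\mathbb B(x,C_0\gamma^{1/\nu})$ has $\Delta+\varepsilon<\gamma/2$, move there. The descent ends because $\gamma\ge\varepsilon$, and its total length is $O(h)$. At the final point $x$, we have $\gamma\lesssim t$, and $\Delta+\varepsilon\ge\gamma/2$ on $\mathbb B(x,C_0\gamma^{1/\nu})$. Apply (6) at $x$ to obtain an index $j'$.

Suppose $j'<j$ for some starting point. Since $I_{j'}\subset I_j$, we have $\|x^{j'}-z^{j'}\|\lesssim h$. Also $\mu_{j'}(\gamma)\gtrsim\mu_{j'}(t)$. So $j'$ is heavy.

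Otherwise $c_{j'}\ge c_j$ for every starting point, and
$$\rho\big(\mathbb B(x,C_0\gamma^{1/\nu})\big)\gtrsim c_{j'}\,\gamma\,\mu_{j'}(\gamma)\,\gamma^{(d-d_{j'})/\nu}=c_{j'}/\gamma\gtrsim c_j/t .$$
These balls lie within $O(h)$ of their starting points, so they have bounded overlap. Their union has mass $\gtrsim c_jt^{-1}h^{-(d-d_j)}=c_jt\mu_j(t)$. This proves the claim.

Now run COVER-CVS. If all estimates before phase $n$ are accurate, then (F1), (F2) and regularity give $U_n\asymp\Delta+t_n$. By (5), the expected regret of phase $n$ is $O(\lambda t_n^{-q})$ times the minimum weight of a cover.

Suppose $t_n\le t_0$. In each active cell, choose a point $z$ as in (F1), and take the cylinder $(j,Z)$ over that cell with $j$ given by the claim. Its weight, multiplied by $t_n^{-q}$, is $O(c_j(\Delta_j(z^j)+t_n)\mu_j(t_n))$. By the claim, this is at most a constant times the $\rho$-mass of an enlargement of the cylinder. The enlargements of distinct cylinders have bounded overlap. So the phase has expected regret $O(\lambda\rho(\mathcal X))$.

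There are $O(1)$ phases with $t_n>t_0$, and each has expected regret $O(\lambda c_{\min})$. On the bad event, $\varepsilon/4\le U_n\le B$ implies $R\lesssim\lambda c_{\min}\varepsilon^{-q-1}$. By (4), both contributions to $\mathbb E_fR$ are $O(\lambda\rho(\mathcal X))$. Summing over the $O(\log(1/\varepsilon))$ phases proves (a).

**Part (b).** Let $I$ and $J$ be incomparable control sets. Relabel the variables so that $1\in J\setminus I$ and $2\in I\setminus J$. Put $s=\nu+d/2$. For a large constant $N_0$ and a small $\beta$, set
$$t=\beta^{N_0},\qquad\varepsilon=\beta t,\qquad H=\beta^{s+1},\qquad a=\beta^{1/3},\qquad h=C_1t^{1/\nu},\qquad\Gamma=\beta Ht^{-q}.$$
Choose $N_0$ so that $t\le a\beta^{q+1}H$ and $h\le\beta^{q+1}$ for all small $\beta$.

*Prices.* Subsets of $I$ are *cheap*, with price $1$. The other subsets of $J$ are *medium*, with price $c_J=\beta H/(at)$. All other control sets are *expensive*, with price $H/\varepsilon$. These prices are monotone, and $c_Jt^{1-q}=\Gamma/a$.

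*Objectives.* Fix smooth functions with values in $[0,1]$ as follows:

- $\phi_1$ equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$;
- $\phi_2$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$;
- $\chi$ equals $1$ on $[0,1/4]$ and vanishes on $[1/2,1]$;
- $\psi$ is supported in $(-1,1)^d$, with $\psi(0)=1$.

Building them from $e^{-1/u}$, we can make the $1/\nu$-th powers of $\phi_1,\phi_2,\chi$ and $1-\psi$ Lipschitz. Put $\Phi_l(x_2)=\phi_l((x_2-\frac12)/\beta)$ and $\psi_z(x)=\psi((x-z)/h)$, and define
$$f_0=-t\,\Phi_1(x_2)-H\,\Phi_2(x_2)\chi(x_1),\qquad f_z=f_0+3t\,\psi_z .$$
Here $z$ ranges over a set of $\asymp\beta h^{-d}$ points whose spikes have disjoint supports inside the strip
$$A=\{x\in\mathcal X:x_1\ge\tfrac12,\ |x_2-\tfrac12|\le\beta\}.$$

By Sobolev scaling, $\|f_0\|_k\lesssim H\beta^{-s}=\beta$. By Lemma A.1(b), the spikes have norm at most $B/4$ for large $C_1$. So all these objectives lie in $\mathcal F_{B/2}$.

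We have $\max f_0=0$ and $\max f_z=2t$. The gap of $f_z$ is comparable to $t(1-\psi_z)+H\Phi_2\chi$. The $1/\nu$-th powers of $t\Phi_1$, $H\Phi_2\chi$ and $t(1-\psi_z)$ have bounded Lipschitz constants. Hence all the objectives are $L$-regular for one constant $L$.

*Learners designed for one objective.* COVER-CVS remains certifying with any covers. For a given objective, we prescribe in each phase a cover of all cells that contain a point of gap at most $10t_n$. If it misses an active cell, the learner uses all cylinders of $I$ instead. This happens only on the bad event, and adds $O(\lambda)$ to the expected regret. We bound the remaining regret by (5), omitting the factor $\lambda$.

For $f_0$, choose the cylinder for a cell according to its point $x$ of gap at most $10t_n$.

- If $\Phi_2(x_2)=0$, use $I$. By regularity, these fibres have gap $O(t+t_n)$. The total over all phases is $O(t\varepsilon^{-q})=O(a\Gamma)$.
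- If $0<\Phi_2(x_2)\le a$, then $t_n\ge t/10$. Use $I$. These cylinders have total volume $O(\beta+t_n^{1/\nu})$, and their fibres have gap $O(aH+t_n)$. Since $q>1+1/\nu$, the sum over phases is $O(\beta aHt^{-q})=O(a\Gamma)$.
- If $\Phi_2(x_2)>a$, then $t_n\ge t/10$ and $\chi(x_1)\le10t_n/(aH)$. Use $J$. On the cylinder, $\chi\lesssim t_n/(aH)$. So its fibres have $\Delta_J+\varepsilon\lesssim\beta(t+H\chi)\lesssim\beta t_n/a$. The total is $O(c_J\beta t^{1-q}/a)=O(\beta\Gamma/a^2)=O(a\Gamma)$.

For $f_z$, use all cylinders of $I$ while $t_n\ge t/10$. The average gap over $\mathcal X$ is $O(\beta H)$, so these phases contribute $O(\Gamma)$. In later phases, only cylinders of $I$ that meet the spike are needed. They contribute $O(hH\varepsilon^{-q})=O(\Gamma)$. We conclude that
$$R^*(f_0)\lesssim\lambda a\Gamma,\qquad R^*(f_z)\lesssim\lambda\Gamma .$$

*No learner matches both.* Fix a certifying learner and a small constant $\kappa$. If $\mathbb E_{f_0}R>\kappa\Gamma$, its ratio on $f_0$ is $\gtrsim1/(a\lambda)$. So assume that $\mathbb E_{f_0}R\le\kappa\Gamma$. Call a query a *hit* if it lands in $A$.

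A cheap query leaves $x_1$ random. Under $f_0$, its regret is therefore $\gtrsim H$ times its probability of a hit. An expensive query has regret at least $H$. A medium query leaves $x_2$ random, so it hits with probability $O(\beta)$.

Interrupt the learner when it is about to exceed $\kappa t^{-q}$ medium queries. Under $f_0$, the expected number of hits in the interrupted run is
$$O(\kappa\Gamma/H+\kappa\beta t^{-q})=O(\kappa\beta t^{-q}).$$
There are $\asymp\beta t^{-d/\nu}$ disjoint spikes. So some spike $z$ receives $O(\kappa t^{-2})$ queries in expectation. The Kullback–Leibler divergence between the interrupted runs on $f_0$ and $f_z$ is then $O(\kappa)$. For small $\kappa$, Pinsker's inequality bounds their total variation distance by $1/5$.

Under $f_0$, with probability at least $9/10$, the run is interrupted or returns $v\le0$. Under $f_z$, this event has probability at least $7/10$. Returning $v\le0$ is an error under $f_z$, since $2t>\varepsilon$. So the run on $f_z$ is interrupted with probability at least $3/5$.

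Under $f_z$, a medium query misses the spike with probability at least $1/2$, so its regret is at least $c_Jt$. Therefore
$$\mathbb E_{f_z}R\gtrsim\kappa c_Jt^{1-q}=\kappa\Gamma/a ,$$
and the ratio on $f_z$ is $\gtrsim1/(a\lambda)$. Finally, $a=\varepsilon^\alpha$ with $\alpha=1/(3N_0+3)$. ∎

### A.4 Other Lemmas

Put $s=\nu+d/2$. The Matérn kernel has spectral density $\mathcal S(\xi)=\kappa_0(\kappa_1+|\xi|^2)^{-s}$, for constants $\kappa_0,\kappa_1>0$. Its RKHS norm on $\mathbb R^d$ is given by $\|g\|_k^2=(2\pi)^{-d}\int|\hat g|^2/\mathcal S$, and is equivalent to the norm of $H^s(\mathbb R^d)$. The RKHS on $\mathcal X$ consists of restrictions, normed by the smallest extension [21, Ch. 10].

**Lemma A.1.** *Fix an integer $r>s$. For a cube $Q\subseteq\mathcal X^i$ of side $h$, let $\Pi_Q$ be the $L^2(Q)$ projection onto polynomials of degree less than $r$. The following hold with $C$ independent of $B$.*

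*(a) $\sup_Q|\Pi_Qg_i-g_i|\le C\|f\|_kh^{\nu_i}$.*

*(b) For fixed $\psi\in C_c^\infty(\mathbb R^{d_i})$ and $h\le1$, the function $x\mapsto\psi((x^i-z)/h)$ has RKHS norm at most $Ch^{-\nu_i}$.*

*Proof.* Extend $f$ to $\mathbb R^d$. The Minkowski and Cauchy–Schwarz inequalities give
$$\|g_i\|_{H^s(\mathbb R^{d_i})}\le\|p^{-i}\|_{L^2}\Big(\int\|f(\cdot,y)\|_{H^s}^2\,dy\Big)^{1/2}\le C\|f\|_k .$$
By Taylor's theorem, $\Pi_Q$ reproduces a plane wave of frequency $\xi$ on $Q$ with error at most $C\min(1,(h|\xi|)^r)$. Fourier inversion and Cauchy–Schwarz bound the error in (a) by
$$C\|g_i\|_{H^s}\Big(\int_{\mathbb R^{d_i}}\min(1,(h|\xi|)^{2r})\,|\xi|^{-2s}\,d\xi\Big)^{1/2}=C'\|g_i\|_{H^s}\,h^{s-d_i/2},$$
and $s-d_i/2=\nu_i$. For (b), multiply by a fixed cutoff in the other variables and rescale. ∎

**Lemma A.2.** *Let $f,f'\in\mathcal F_B$, and suppose the optimum of $f'$ exceeds that of $f$ by more than $\varepsilon$. Every certifying learner, run on $f$, satisfies*
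$$\sum_j\int(f'-f)^2\,d(w_j\otimes P^{-j})\ge2\sigma^2\,\mathrm{kl}(1-\delta,\delta).$$
*Here $\mathrm{kl}$ is the Bernoulli divergence, and $\mathrm{kl}(1-\delta,\delta)\ge\frac12\log(1/\delta)$ for $\delta\le1/10$.*

*Proof.* The uncontrolled variables have the same law under both objectives. By the chain rule, the left side is $2\sigma^2$ times the divergence between the two runs. The event that $v$ is at most the optimum of $f$ has probability at least $1-\delta$ under $f$, and at most $\delta$ under $f'$. Apply the data-processing inequality, as in [10, Lemma 1]. ∎

**Lemma A.3.** *Let $w$ be a finite measure on $\mathbb R^l$, with $l\ge0$, and let $b>0$. There is a measurable $u\ge0$ with $\int u\le C_{b,l}\,w(\mathbb R^l)$ such that*
$$w(\mathbb B(y,r))\ge r^{-b}\quad\Longrightarrow\quad u(y)\ge r^{-b-l}.$$

*Proof.* For $l=0$, take $u$ to be the total mass. Otherwise, call a ball *full* if it satisfies the hypothesis. Enlarging a full ball keeps it full, so up to a constant factor we may consider only dyadic radii. The radii of full balls are bounded below.

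Go through the radii in increasing order. At each radius, select a maximal family of full balls that are disjoint from each other and from those already selected. Call the selected balls $\mathbb B(y_a,r_a)$.

Any full ball $\mathbb B(y,r)$ of dyadic radius meets a selected ball with $r_a\le r$. Hence $r\ge\max(r_a,\|y-y_a\|/2)$. So we may take
$$u(y)=C\sum_a\max(r_a,\|y-y_a\|/2)^{-b-l}.$$
Its integral is at most $C'\sum_ar_a^{-b}\le C'w(\mathbb R^l)$. ∎

**Lemma A.4.** *The two expressions in (1) agree for continuous $D$. If $[d]$ is available, both are Lipschitz in $D\in L^1(P)$, and they agree for all finite-valued integrable $D\ge0$.*

*Proof.* Integrating the constraint against $\pi$ shows that the supremum is at most the infimum.

Restrict the infimum to continuous potentials. This defines a sublinear functional $\mathcal T$ on $C(\mathcal X)$ that vanishes on nonpositive functions. The Hahn–Banach theorem gives a linear functional $\pi\le\mathcal T$ with $\pi(D)=\mathcal T(D)$. It is positive, and hence a measure. Testing it against nonnegative functions of $x^i$ shows that $\pi^i\le a_iP^i$. This proves equality for continuous $D$.

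If $[d]$ is available, then $u_m$ can absorb any change in $D$, and every feasible $\pi$ satisfies $\pi\le a_mP$. So both sides are Lipschitz with constant $\max a_m$, and equality extends by density. ∎

The last lemma identifies the spikes that are hardest to detect. For the Matérn kernel, put $\mathcal S_0(\xi)=\kappa_0|\xi|^{-2s}$, so that $\mathcal S_0\ge\mathcal S$, and define
$$Z_1=\int\frac{\mathcal S_0^2}{(1+\mathcal S_0)^2}\frac{d\xi}{(2\pi)^d},\quad Z_2=\int\frac{\mathcal S_0}{(1+\mathcal S_0)^2}\frac{d\xi}{(2\pi)^d},\quad Z_0=Z_1+Z_2,\quad A_k=\frac{Z_0^2}{Z_1}\Big(\frac{Z_0}{\sqrt{Z_2}}\Big)^{d/\nu}.\tag{7}$$

**Lemma A.5.** *Let $k$ be Matérn or SE, let $t>0$ be continuous on $\mathcal X$, and let $\eta>0$.*

*(a) Let $\theta\ge0$ be continuous, with compact support in the open cube. For large $B$, there are $\varphi_z\in\mathcal F_B$, for $z\in\operatorname{supp}\theta$, such that $\varphi_z(z)=t(z)$ and*
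$$N(B)\int\theta(z)\omega(z)t(z)^{-q}\varphi_z(x)^2\,dz\le\theta(x)+\eta\qquad\text{for all }x\in\mathcal X .$$

*(b) Let $w>0$ be continuous on $\mathcal X$, and let $K$ be a compact subset of the open cube. For large $B$, every $g\in\mathcal F_B$ and $z\in\mathcal X$ with $g(z)\ge t(z)$ satisfy*
$$N(B)\int g^2w\omega\,dx\ge\begin{cases}(1-\eta)\,w(z)t(z)^q,&z\in K,\\ \kappa\,w(z)t(z)^q,&z\notin K,\end{cases}$$
*where $\kappa>0$ depends only on $k$ and $d$.*

It suffices to prove these statements with errors $O(\eta)$.

*Proof for the Matérn kernel.* Let $\phi$ have Fourier transform $\mathcal S_0/(1+\mathcal S_0)$. Write $|g|_0^2=(2\pi)^{-d}\int|\hat g|^2/\mathcal S_0$. Then
$$\phi(0)=Z_0,\qquad\|\phi\|_{L^2}^2=Z_1,\qquad|\phi|_0^2=Z_2 .$$
Define $h_z$ by $h_z^\nu=t(z)\sqrt{Z_2}/(Z_0B)$. By (7),
$$t(z)^2h_z^d\,Z_1/Z_0^2=t(z)^q/N(B).$$

(a) Since $C_c^\infty$ is dense in $H^s$, there is $\psi\in C_c^\infty$ with $\psi(0)=1$, $\|\psi\|_{L^2}^2\le(1+\eta)Z_1/Z_0^2$ and $|\psi|_0<(1+\eta)\sqrt{Z_2}/Z_0$. Put $\bar h_z=(1+\eta)^{1/\nu}h_z$ and
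$$\varphi_z(x)=t(z)\,\psi\big((x-z)/\bar h_z\big).$$
By scaling, $\|\varphi_z\|_k\le t(z)\bar h_z^{-\nu}(|\psi|_0+o(1))\le B$. Moreover,
$$N(B)t(z)^{-q}\varphi_z(x)^2=(1+\eta)^{d/\nu}\,\frac{Z_0^2}{Z_1}\,\bar h_z^{-d}\,\psi\big((x-z)/\bar h_z\big)^2 .$$
Because $t$ is uniformly continuous and $\psi$ has compact support, this is an approximate identity in $z$, uniformly in $x$. Its mass is at most $1+O(\eta)$. This proves (a).

(b) Approximate $\hat\phi$ by a smooth, even, compactly supported function that equals $1$ near the origin. This gives a Schwartz function $\Psi$ with
$$\|\Psi\|_{L^2}^2\le(1+\eta)Z_1,\qquad(2\pi)^{-d}\int|1-\hat\Psi|^2\mathcal S_0\le(1+\eta)^2Z_2 .$$
Extend $g$ to $\mathbb R^d$ with the same norm, so that $|g|\le B$ everywhere. Put $h=h_z$ and $\Psi_h=h^{-d}\Psi(\cdot/h)$. By Cauchy–Schwarz in the Fourier domain,
$$|g(z)-(\Psi_h*g)(z)|\le(1+\eta)Bh^\nu\sqrt{Z_2}=(1+\eta)\,t(z)Z_2/Z_0 .$$

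For $z\in K$, take a ball $U\subset\mathcal X$ around $z$, of small fixed radius, on which $w\ge(1-\eta)w(z)$. The part of the convolution outside $U$ is $o(1)$, because $\Psi$ decays faster than every power. Cauchy–Schwarz on $U$ then gives
$$\int_Ug^2\ge(1-O(\eta))\,t(z)^2h^dZ_1/Z_0^2=(1-O(\eta))\,t(z)^q/N(B).$$

For arbitrary $z$, take a cube $Q\subset\mathcal X$ that contains $z$, of side $h$ with $CBh^\nu=t(z)/2$. Lemma A.1(a), applied with all variables controlled, gives
$$t(z)/2\le|\Pi_Qg(z)|\le C'h^{-d/2}\|g\|_{L^2(Q)}.$$
Since $w\ge w(z)/2$ on $Q$ for large $B$, the second bound follows. ∎

*Proof for the SE kernel.* Let $\ell_0$ be the lengthscale, and put $E(x)=e^{-|x|^2/(2\ell_0^2)}$. The functions $E(x)x^\alpha/(\ell_0^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis of the RKHS [17]. Put $n_B=2\log B/\log\log B$. Stirling's formula gives two facts for large $B$.

- **(P1)** Each $g\in\mathcal F_B$ is within $B^{-\eta/2}$ of $EQ$ on $\mathcal X$, for a polynomial $Q$ of degree at most $n=\lceil(1+\eta)n_B\rceil$. Indeed, the tail of its expansion is at most $B\big(\sum_{j>n}(d/\ell_0^2)^j/j!\big)^{1/2}=B^{-\eta+o(1)}$.
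- **(P2)** If $Q$ has degree at most $n=\lfloor(1-\eta)n_B\rfloor$ and is bounded on $\mathcal X$ by a fixed constant, then $EQ\in\mathcal F_B$. Indeed, its Chebyshev expansion shows that its monomial coefficients have absolute sum at most $C^n$. So $\|EQ\|_k\le C_1^n\sqrt{n!}\le B$.

Write $x_\ell=(1+\cos\vartheta_\ell)/2$. The Chebyshev products $T_\alpha(x)=\prod_{\ell:\alpha_\ell>0}\sqrt2\cos(\alpha_\ell\vartheta_\ell)$ are orthonormal for the probability density $\omega$. Put
$$\mathsf K_n(x,z)=\sum_{|\alpha|\le n}T_\alpha(x)T_\alpha(z),\qquad N_n=n^d/d! .$$
Everywhere, $|\mathsf K_n|\le2^d\binom{n+d}d$. Also $\mathsf K_n(z,z)/N_n\to1$ uniformly on compact subsets of the open cube. This follows from $2\cos^2\vartheta=1+\cos2\vartheta$, because the partial sums of $\cos(2j\vartheta_\ell)$ are bounded there.

(b) Choose a polynomial $Q_0$ with $(1-\eta)\sqrt wE\le Q_0\le\sqrt wE$ on $\mathcal X$. Take $Q$ and $n$ from (P1), and put $n'=n+\deg Q_0$. By the reproducing property of $\mathsf K_{n'}$,
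$$\|g\sqrt w\|_{L^2(\omega)}\ge\|QQ_0\|_{L^2(\omega)}-O(B^{-\eta/2})\ge\frac{(1-\eta)\sqrt{w(z)}\,(t(z)-o(1))}{\sqrt{\mathsf K_{n'}(z,z)}}-O(B^{-\eta/2}).$$
The two estimates on $\mathsf K_{n'}(z,z)$ give the two bounds.

(a) Take $n$ from (P2), and put
$$\varphi_z(x)=t(z)\,\frac{E(x)\,\mathsf K_n(x,z)}{E(z)\,\mathsf K_n(z,z)} .$$
By (P2), $\varphi_z\in\mathcal F_B$. Let $\mu_x(dz)=\mathsf K_n(x,z)^2\omega(z)\,dz/N_n$. This measure has mass $\mathsf K_n(x,x)/N_n=O(1)$.

By the three-term recurrence, $(z_\ell-x_\ell)\mathsf K_n(x,z)$ is a combination of the $T_\alpha(z)$ with $|\alpha|\in\{n,n+1\}$, with bounded coefficients. There are $O(n^{d-1})$ such terms. Hence $\int|z-x|^2\,d\mu_x=O(1/n)$, uniformly in $x\in\mathcal X$. The left side of (a) therefore equals
$$(1+o(1))\,\frac{N(B)}{N_n}\,E(x)^2\int\theta E^{-2}\,d\mu_x=(1-\eta)^{-d}\,\theta(x)+o(1),$$
uniformly in $x$. ∎

## B Limitations

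We assume known, independent distributions with positive densities. The constants in Theorems 4.1 and 4.3 depend on the density bounds and grow quickly with $d$. The grids of COVER-CVS are also exponential in $d$, and we have not evaluated the algorithm empirically.

The lower bound in Theorem 4.1 needs slack in the norm bound. Theorem 4.2 is an iterated limit without a rate, and it is our only result for the SE kernel. For $\nu\ge1$, regularity is a real restriction in Theorem 4.3(a); for $\nu>2$, it excludes quadratic peaks. The prices in Theorem 4.3(b) depend on $\varepsilon$, and we have not optimized the exponent $\alpha$.
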